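\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{\textsc{Theorem}}
\newtheorem{proposition}{\textsc{Proposition}}
\newtheorem{lemma}{\textsc{Lemma}}
\newtheorem{corollary}{\textsc{Corollary}}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\proofof}[1]{\medskip\noindent\textbf{Proof of #1}: }
\newcommand{\eproof}{\hfill$\blacksquare$\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\CT}{CT}
\DeclareMathOperator{\MT}{MT}

\begin{document}

\title{\textbf{How One Moment Bound Yields \\ the Representative Agent Theorem}}
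\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The representative agent theorem of Golub and Jackson concerns multi-type random networks on $n$ nodes whose expected degrees exceed a large multiple of $\log^2 n$. It shows that, with high probability, the second eigenvalue of the updating matrix is close in magnitude to that of a matrix with one row per type. We give a short proof from Markov's inequality and the min--max formula for eigenvalues. It uses no Chernoff-type inequality, scalar or matrix, and no encoding of walks. The proof covers all eigenvalues, any number and sizes of types, and expected degrees down to a large multiple of $\log n$, the range known from matrix concentration. We also show that the sign of the second eigenvalue need not be preserved, and give conditions under which the signed approximation holds.

\smallskip

Keywords: random networks, homophily, second eigenvalue, trace method, consensus time, mixing time

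JEL Classification Numbers: C65, D83, D85
\end{abstract}

\newpage

\section{Introduction}

Why should the time that a large society takes to agree depend on how often its groups meet, and hardly at all on who in particular knows whom? How much mathematics is needed to see this? \citet{GJ} answered the first question with their representative agent theorem. This paper is about the second.

In their model every agent has a type, links form independently with probabilities that depend on types, and agents repeatedly average the opinions of their neighbors. The speed of agreement is governed by the magnitude of the second eigenvalue of the random updating matrix. Their main technical result (Theorem 3) says that this quantity can be read off, approximately, from a deterministic matrix indexed by types, once all expected degrees exceed a large multiple of $\log^2 n$. Their formulas relating homophily to consensus and mixing times rest on it.\footnote{Theorem numbers refer to the version of February 7, 2009. The subject is developed further in \citet{GJ12}. The theorem is printed with signed eigenvalues, whereas its proof compares magnitudes, which are what determine convergence times. Section \ref{sec:sign} shows that the signed reading needs an extra hypothesis.}

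The original argument splits the error into four matrices and, for the hardest of them, appeals to a walk-counting estimate of \citet{CLV}. The shortest later route that we know of is that of \citet{Oliveira} and \citet{CR}, who treat all networks with independent links and need degrees only of order $\log n$. They bound the noise in the links by a matrix concentration inequality, bound the degrees by a Chernoff inequality, and then perturb the square root of the degree matrix. Much of the work lies inside the matrix inequality, whose usual proofs depend on the Golden--Thompson inequality or on Lieb's concavity theorem.\footnote{\citet{Tropp} gives an elementary route to bounds on the expected norm, through symmetrization and a matrix Khintchine inequality. \citet{LP} obtain smaller eigenvalue errors, under stronger hypotheses, by a fine enumeration of walks.}

We replace all of this with one inequality about a single link. If $X$ is the centered indicator of a link that has probability $R$, and $0<\theta\le 1$, then
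\[
|\Ex X^r|\le (\theta R)\cdot(1/\theta)^{r-1}\qquad\text{for every integer } r\ge 1 .
\]
In a product of such variables we may therefore charge $\theta R$ for the first use of a link and $1/\theta$ for each later use. These charges depend only on the past, so a high moment can be summed one factor at a time. The same sum controls both the noise and the degrees. An identity between Rayleigh quotients then finishes the proof. Table \ref{tab:compare} compares the ingredients.

\begin{table}[htbp]\centering\small
\caption{Tools used to prove the theorem, and the order of the expected degrees required.}
\label{tab:compare}
\vspace{.1in}
\begin{tabular}{llll}
\hline
 & \emph{Noise in the links} & \emph{Degrees} & \emph{Order}\\ \hline
Golub--Jackson & imported walk count & Chernoff bound & $\log^2 n$\\
Oliveira; Chung--Radcliffe & matrix concentration & Chernoff bound & $\log n$\\
This paper & Lemma \ref{lem:moment} & Lemma \ref{lem:moment} & $\log n$\\ \hline
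\end{tabular}
\end{table}

The argument is a form of the trace method of \citet{Wigner} and \citet{FK}, and it has three closer antecedents. From \citet[Lemma 6.4]{ST} we take the idea of normalizing the noise by rows, so that steps along unused links behave like steps of a Markov chain. They study edge sampling, encode the contributing walks by a set and two maps, treat degrees by a Chernoff bound, and work at order $\log^2 n$. \citet[Lemma 2.6]{HKM} obtain a trace bound of the same form as ours for certain deterministic matrices, by recording which steps are new and noting that at most half of them are. The principle of spreading the weight of a walk over its steps, and bounding each step separately, appears in the factor assignment schemes of \citet{HKPX} and \citet{Xu}. What we contribute is the simplified proof. The displayed inequality makes it unnecessary to identify the contributing walks or to treat degrees separately, and the Rayleigh quotients make it unnecessary to decompose the error. The validity of the theorem at order $\log n$ is due to Oliveira and to Chung and Radcliffe.

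\subsection*{Conceptual Outline}

Section \ref{sec:model} fixes the model. Section \ref{sec:results} states the theorem, deals with signs, and records the consequence for convergence times. Section \ref{sec:lemmas} presents the two lemmas behind the theorem: one says that the noise is small, and the other that small noise cannot move an eigenvalue far. Proofs are in the appendix. The theorem is proved in full in Sections \ref{sec:background} and \ref{sec:mainproof}, and no result of Golub and Jackson is used anywhere.

\section{The Model: Networks and Eigenvalues}\label{sec:model}

\subsection{Networks and Updating}

There are $n\ge2$ nodes. Let $\bB$ be a symmetric nonnegative $n$-by-$n$ matrix with positive row sums, and let $\bD(\bB)$ be the diagonal matrix of those sums. The \emph{updating matrix} of $\bB$ is $\bT(\bB)=\bD(\bB)^{-1}\bB$. Its eigenvalues are real (see Section \ref{sec:background}), and we list them as
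\[
1=\beta_1\ge\beta_2\ge\dots\ge\beta_n\ge-1 .
\]
The \emph{second eigenvalue} $\lambda_2$ is the member of $\beta_2,\dots,\beta_n$ of largest magnitude, with ties broken by any fixed rule. Thus
\begin{equation}\label{eq:mag}
|\lambda_2|=\max\{\beta_2,-\beta_n\}.
\end{equation}

\subsection{Multi-Type Random Networks}

The nodes are divided into $m$ nonempty types, of sizes $n_1,\dots,n_m$. A symmetric $m$-by-$m$ matrix $\bP$ with entries in $[0,1]$ gives the linking probabilities. Put $R_{ij}=P_{k\ell}$ when $i$ has type $k$ and $j$ has type $\ell$. The adjacency matrix $\bA$ is symmetric, and its entries $A_{ij}$, $i\le j$, are independent Bernoulli variables with means $R_{ij}$.\footnote{So a node of type $k$ is linked to itself with probability $P_{kk}$, as in \citet{GJ}. Section \ref{sec:extra} covers the conventions in which self-links are forbidden or compulsory.} We write
\[
d_i=\sum_j A_{ij},\qquad w_i=\sum_j R_{ij},\qquad w=\min_i w_i
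\]
for the realized degrees, the expected degrees, and the least expected degree, and we assume $w>0$. We abbreviate $\bD=\bD(\bA)$ and $\bW=\bD(\bR)$.

\subsection{Representative Agents}

The \emph{representative agent matrix} is the $m$-by-$m$ matrix $\bQ$ with entries
\[
Q_{k\ell}=\frac{n_\ell P_{k\ell}}{\sum_{\ell'}n_{\ell'}P_{k\ell'}} .
\]
The matrix $\bT(\bR)$ sends every vector to a vector that is constant on types, and on such vectors it acts as $\bQ$. Its eigenvalues are therefore those of $\bQ$ together with $n-m$ zeros. We write $\beta_j(\bQ)=\beta_j(\bT(\bR))$ for this padded list. Padding does not change $\lambda_2(\bQ)$ when $m\ge2$, and it sets $\lambda_2(\bQ)=0$ when $m=1$.

\section{Representative Agents and the Speed of Convergence}\label{sec:results}

\subsection{The Theorem}

\begin{theorem}\label{thm:main}
Let $\delta,\eta\in(0,1)$, and consider a multi-type random network with
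\begin{equation}\label{eq:density}
w\ge 64\,\delta^{-2}\log_2(8n/\eta).
\end{equation}
With probability at least $1-\eta$, we have $|d_i-w_i|\le\delta w_i/2$ for all $i$ and
\begin{equation}\label{eq:all}
|\beta_j(\bT(\bA))-\beta_j(\bQ)|\le\delta\qquad\text{for all } j=1,\dots,n.
\end{equation}
On this event, $\bigl|\,|\lambda_2(\bT(\bA))|-|\lambda_2(\bQ)|\,\bigr|\le\delta$.
\end{theorem}

To recover the representative agent theorem, take $\eta=\delta$. For every $n\ge2$ we have $\log_2(8n/\delta)\le3\log_2(16/\delta)\log^2 n$, where $\log$ is the natural logarithm. Hence the hypothesis $w>K\log^2n$ of Golub and Jackson implies (\ref{eq:density}) when
\[
K=192\,\delta^{-2}\log_2(16/\delta).
\]
As in their statement, $K$ depends on $\delta$ alone. Nothing is assumed about the number of types, their sizes, or the ratio of the largest expected degree to the smallest.

\subsection{The Sign of the Second Eigenvalue}\label{sec:sign}

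Golub and Jackson print their conclusion as $|\lambda_2(\bT(\bA))-\lambda_2(\bQ)|\le\delta$. Their proof compares spectral norms, and so addresses the magnitudes, as in Theorem \ref{thm:main}. The distinction matters only when a positive and a negative eigenvalue of $\bQ$ nearly tie for second place.

\begin{corollary}\label{cor:sign}
Suppose that (\ref{eq:all}) holds.
\begin{itemize}
\item[(i)] If $|\beta_2(\bQ)+\beta_n(\bQ)|>2\delta$, then $|\lambda_2(\bT(\bA))-\lambda_2(\bQ)|\le\delta$.
\item[(ii)] If $\beta_2(\bQ),\dots,\beta_n(\bQ)$ are all nonnegative or all nonpositive, then $|\lambda_2(\bT(\bA))-\lambda_2(\bQ)|\le3\delta$.
\end{itemize}
\end{corollary}

Without some such condition the signed statement is false, even when degrees are proportional to $n$.

\begin{proposition}\label{prop:sign}
For every $n$ divisible by $4$ there is a network with four types and $w=n/4$ for which the event $|\lambda_2(\bT(\bA))-\lambda_2(\bQ)|\le1/4$ has probability less than $3/4$.
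\end{proposition}

\subsection{Consensus and Mixing Times in the Islands Model}

The islands model has $m\ge2$ types of equal size. The linking probability is $p_s$ within a type and $p_d$ across types, and all three parameters may vary with $n$. Let $p=(p_s+(m-1)p_d)/m$ be the average linking probability and $H=p_s/p$ the homophily, and put
\[
\lambda=\frac{H-1}{m-1}.
\]
Then $\bQ$ is $\lambda$ times the identity plus the constant matrix with entries $(1-\lambda)/m$. Its eigenvalues are $1$ and $m-1$ copies of $\lambda$, so part (ii) of Corollary \ref{cor:sign} applies.

Write $\bT=\bT(\bA)$, $s_i=d_i/\sum_jd_j$ and $\|\bx\|_{\bs}^2=\sum_is_ix_i^2$. Let $\bT^\infty$ be the matrix with every row equal to $\bs$. Following Golub and Jackson, the consensus and mixing times are
\begin{align*}
\CT(\varepsilon)&=\sup_{\mathbf{b}\in[0,1]^n}\min\bigl\{t:\|(\bT^t-\bT^\infty)\mathbf{b}\|_{\bs}^2<\varepsilon\bigr\},\\
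\MT(\varepsilon)&=\max_i\,\min\Bigl\{t:\tfrac12\textstyle\sum_j|(\bT^t)_{ij}-s_j|<\varepsilon\Bigr\}.
\end{align*}

\begin{corollary}\label{cor:islands}
In the islands model, suppose that $\lambda$ is positive and bounded away from $1$, that $np\lambda^2/\log n\to\infty$, and that $\tau:=\log n/\log(1/\lambda)\to\infty$. Fix $\gamma>0$ and $\delta\in(0,1)$. With probability tending to $1$,
\[
\tfrac12(1-\delta)\tau\le\CT(\gamma/n^2)\le(1+\delta)\tau,
\qquad
(1-\delta)\tau\le\MT(\gamma/n)\le\tfrac32(1+\delta)\tau .
\]
\end{corollary}

These are the bounds in Theorem 2 of \citet{GJ}. The hypotheses hold, for instance, when $\lambda$ stays in a compact subset of $(0,1)$ and $np/\log n\to\infty$. Their statement does not bound $\lambda$ from below, but some such condition is needed. If $\lambda=n^{-4}$, the upper bound on mixing time is less than $1$, although for large $n$ the walk needs at least one step.

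\section{Relating the Realized Network to the Expected Network}\label{sec:lemmas}

The proof of Theorem \ref{thm:main} concerns a single matrix, the noise measured relative to expected degree:
\[
\bM=\bW^{-1}(\bA-\bR),\qquad M_{ij}=\frac{A_{ij}-R_{ij}}{w_i}.
\]
Its $i$-th row sum is $d_i/w_i-1$, the relative error in the degree of $i$. Its eigenvalues are real, because it is similar to the symmetric matrix $\bW^{-1/2}(\bA-\bR)\bW^{-1/2}$.

\subsection{The Noise Is Small}

\begin{lemma}\label{lem:moment}
Let $0<\theta\le1$, and let $q\le\theta^2w$ be a positive integer. For every node $i$,
\[
\Ex\,(\bM^q)_{ii}\le(2\theta)^q
\qquad\text{and}\qquad
\Ex\Bigl(\sum_jM_{ij}\Bigr)^q\le(2\theta)^q .
\]
\end{lemma}

Here is where $2\theta$ comes from. A node has many unused links, but their probabilities add up to at most its expected degree. After normalization they cost at most $\theta$ in total. Each used link costs at most $1/(\theta w)$, and there are fewer than $q$ of them, so they too cost at most $\theta$ in total. It makes no difference whether we then move along the chosen link, as in a matrix power, or stay where we are, as in a power of a row sum.

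\subsection{Small Noise Preserves Eigenvalues}

The second lemma involves no probability.

\begin{lemma}\label{lem:compare}
Let $\bA$ and $\bR$ be any symmetric nonnegative matrices, where $\bR$ has positive row sums. Suppose that all eigenvalues and all row sums of $\bM=\bD(\bR)^{-1}(\bA-\bR)$ lie in $[-\varepsilon,\varepsilon]$, with $\varepsilon<1$. Then $\bA$ has positive row sums, and
\[
|\beta_j(\bT(\bA))-\beta_j(\bT(\bR))|\le2\varepsilon\qquad\text{for all } j .
\]
\end{lemma}

The quantities that Lemma \ref{lem:compare} asks about are the ones that Lemma \ref{lem:moment} controls when $q$ is even. One application of Markov's inequality, with $q$ of order $\log(n/\eta)$, joins the two.

\section{Concluding Remarks}

The proof has three parts:
\begin{itemize}
\item[(i)] one sum bounds the moments of the eigenvalues and of the row sums of the noise;
\item[(ii)] the realized and expected networks then have nearly equal Rayleigh quotients;
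\item[(iii)] the expected network has the nonzero eigenvalues of the representative agent matrix.
\end{itemize}
Types enter only in (iii). Parts (i) and (ii) apply as written to any symmetric matrix with independent link weights in $[0,1]$ whose expected degrees satisfy (\ref{eq:density}).

The error obtained is of order $\sqrt{\log n/w}$, as in \citet{Oliveira} and \citet{CR}; we have not tried to optimize the constant. The argument does not give the sharper order $1/\sqrt w$ that \citet{LP} reach under additional assumptions. The representative agent theorem does not call for that precision.

\section{Appendix: Proofs}

\subsection{Background on Rayleigh Quotients}\label{sec:background}

The following facts are standard. Let $\bB$ be symmetric and nonnegative, with positive row sums. Then $\bT(\bB)$ is similar to the symmetric matrix $\bD(\bB)^{-1/2}\bB\bD(\bB)^{-1/2}$, so its eigenvalues are real. After the substitution $\mathbf{y}=\bD(\bB)^{1/2}\bx$, the Courant--Fischer formula for that matrix \citep[Section 4.2]{HJ} reads
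\begin{equation}\label{eq:minmax}
\beta_j(\bT(\bB))=\max_{\dim V=j}\ \min_{\mathbf{0}\ne\bx\in V}\ \frac{\bx^\top\bB\bx}{\bx^\top\bD(\bB)\bx},
\end{equation}
where $V$ ranges over subspaces of $\mathbb{R}^n$. The quotient lies in $[-1,1]$, because $|x_ix_j|\le(x_i^2+x_j^2)/2$.

\subsection{The Representative Agent Theorem}\label{sec:mainproof}

\proofof{Lemma \ref{lem:moment}}
For every pair of nodes $u,v$ and every integer $r\ge1$,
\begin{equation}\label{eq:link}
|\Ex(A_{uv}-R_{uv})^r|\le(\theta R_{uv})\cdot(1/\theta)^{r-1}.
\end{equation}
For $r=1$ the left side is zero. For $r\ge2$ it is at most $\Ex(A_{uv}-R_{uv})^2\le R_{uv}$, while the right side is at least $R_{uv}$.

Take any list of steps $(i_1,j_1),\dots,(i_q,j_q)$. Call step $t$ \emph{new} if the unordered pair $\{i_t,j_t\}$ has not occurred earlier in the list, and set
\[
c_t=\frac1{w_{i_t}}\times
\begin{cases}
\theta R_{i_tj_t}&\text{if step $t$ is new,}\\
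1/\theta&\text{otherwise.}
\end{cases}
\]
The links on distinct unordered pairs are independent, so (\ref{eq:link}) gives
\begin{equation}\label{eq:product}
\Bigl|\Ex\prod_{t=1}^qM_{i_tj_t}\Bigr|\le\prod_{t=1}^qc_t .
\end{equation}
Given $i_t$ and the earlier steps, fewer than $q$ values of $j_t$ repeat a pair. Hence
\begin{equation}\label{eq:step}
\sum_{j_t=1}^nc_t\le\theta\sum_{j=1}^n\frac{R_{i_tj}}{w_{i_t}}+\frac q{\theta w}\le2\theta .
\end{equation}

Both quantities in the lemma are sums of $\prod_tM_{i_tj_t}$ over $j_1,\dots,j_q$. For $(\sum_jM_{ij})^q$ we take $i_t=i$ throughout. For $(\bM^q)_{ii}$ we take $i_1=i$ and $i_t=j_{t-1}$, and require $j_q=i$. Apply (\ref{eq:product}), and then drop the requirement $j_q=i$, which only adds nonnegative terms. In both cases $i_t$ is determined by $j_1,\dots,j_{t-1}$, and $c_t$ by $j_1,\dots,j_t$. Summing over $j_q$, then $j_{q-1}$, and so on down to $j_1$, and using (\ref{eq:step}) each time, we obtain the bound $(2\theta)^q$.
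\eproof

\proofof{Lemma \ref{lem:compare}}
The bound on row sums says that $|d_i-w_i|\le\varepsilon w_i$. Thus $d_i>0$ for all $i$, and $|\bx^\top(\bW-\bD)\bx|\le\varepsilon\,\bx^\top\bW\bx$. The bound on eigenvalues, applied to the similar symmetric matrix $\bW^{-1/2}(\bA-\bR)\bW^{-1/2}$, says that $|\bx^\top(\bA-\bR)\bx|\le\varepsilon\,\bx^\top\bW\bx$. For $\bx\ne\mathbf{0}$,
\[
\frac{\bx^\top\bA\bx}{\bx^\top\bD\bx}-\frac{\bx^\top\bR\bx}{\bx^\top\bW\bx}
=\frac{\bx^\top\bA\bx}{\bx^\top\bD\bx}\cdot\frac{\bx^\top(\bW-\bD)\bx}{\bx^\top\bW\bx}
+\frac{\bx^\top(\bA-\bR)\bx}{\bx^\top\bW\bx}.
\]
The right side has magnitude at most $1\cdot\varepsilon+\varepsilon$, and the lemma follows from (\ref{eq:minmax}).
\eproof

\proofof{Theorem \ref{thm:main}}
Let $\theta=\delta/8$, and let $q$ be the least even integer with $2^q\ge2n/\eta$. Then $q\le\log_2(8n/\eta)\le\theta^2w$ by (\ref{eq:density}). The variable
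\[
Z=\tr(\bM^q)+\sum_i\Bigl(\sum_jM_{ij}\Bigr)^q
\]
is the sum of the $q$-th powers of the eigenvalues and the row sums of $\bM$, and each of these powers is nonnegative. Lemma \ref{lem:moment} gives $\Ex Z\le2n(2\theta)^q$, so by Markov's inequality
\[
\mathbb{P}\bigl(Z\ge(4\theta)^q\bigr)\le2n\,2^{-q}\le\eta .
\]
Outside this event, every eigenvalue and every row sum of $\bM$ has magnitude less than $4\theta=\delta/2$. This gives the claim about degrees. Lemma \ref{lem:compare} gives (\ref{eq:all}), because $\beta_j(\bT(\bR))=\beta_j(\bQ)$. The claim about $|\lambda_2|$ follows from (\ref{eq:mag}).
\eproof

\subsection{Self-Links, Signs, and Convergence Times}\label{sec:extra}

Nothing in this subsection is needed for Theorem \ref{thm:main}.

\paragraph{Other conventions for self-links.} Suppose that the diagonal of $\bA$ is fixed at $0$ or at $1$. Then $\bR'=\Ex\bA$ differs from $\bR$ by a diagonal matrix with entries in $[-1,1]$. If $w-1$ satisfies (\ref{eq:density}), the proof above compares $\bT(\bA)$ with $\bT(\bR')$. Lemma \ref{lem:compare}, with $\varepsilon=1/w$, compares $\bT(\bR')$ with $\bT(\bR)$. So (\ref{eq:all}) holds with probability at least $1-\eta$, with $\delta+2/w$ in place of $\delta$.

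\proofof{Corollary \ref{cor:sign}}
We have $\lambda_2=\beta_2$ when $\beta_2+\beta_n>0$, and $\lambda_2=\beta_n$ when $\beta_2+\beta_n<0$. In case (i), this sum has the same sign for $\bT(\bA)$ as for $\bQ$, so the claim is an instance of (\ref{eq:all}).

In case (ii), suppose that the eigenvalues are nonnegative; the other case is symmetric. The magnitudes of the two second eigenvalues differ by at most $\delta$, which suffices if $\lambda_2(\bT(\bA))\ge0$. Otherwise $-\delta\le\lambda_2(\bT(\bA))<0$ by (\ref{eq:all}). Then $0\le\lambda_2(\bQ)\le2\delta$, and the difference is at most $3\delta$.
\eproof

\proofof{Proposition \ref{prop:sign}}
Take four types of size $n/4$. For $u\in[1/4,3/4]$, let
\[
\bP=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix}\otimes\frac12\begin{pmatrix}1-u&1+u\\1+u&1-u\end{pmatrix}.
\]
The rows of $\bP$ sum to $1$, so $w=n/4$ and $\bQ=\bP$. The eigenvalues of $\bP$ are $1$, $1/2$, $-u$ and $-u/2$. Hence $\lambda_2(\bQ)=1/2$ for $u<1/2$, and $\lambda_2(\bQ)=-u$ for $u>1/2$.

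Let $f(u)$ be the probability that $\bT(\bA)$ is defined and $\lambda_2(\bT(\bA))>0$. This is the probability of a fixed set of networks, so it is a polynomial in $u$. If the event in the proposition had probability at least $3/4$ for every $u\ne1/2$, then $f\ge3/4$ to the left of $1/2$ and $f\le1/4$ to the right. That contradicts the continuity of $f$.
\eproof

\proofof{Corollary \ref{cor:islands}}
Here $w_i=np$ for all $i$. Apply Theorem \ref{thm:main} with $\eta=1/n$ and accuracy $8\sqrt{\log_2(8n^2)/(np)}$, which is $o(\lambda)$. For large $n$, with probability at least $1-1/n$, we have $s_i\ge1/(2n)$ for all $i$ and $\mu:=|\lambda_2(\bT)|=(1+o(1))\lambda$. Since $\lambda$ is bounded away from $1$, it follows that $0<\mu<1$ and
\[
L:=\log(1/\mu)=(1+o(1))\log(1/\lambda).
\]

The rest is the usual spectral estimate for reversible chains \citep[see][]{MonTet}, which we include for completeness. The matrix $\bT$ is self-adjoint for the inner product with weights $\bs$, and $\bT^\infty$ is the orthogonal projection onto the constant vectors. Therefore $\|(\bT^t-\bT^\infty)\bx\|_{\bs}\le\mu^t\|\bx\|_{\bs}$. For $\mathbf{b}\in[0,1]^n$ this gives $\|(\bT^t-\bT^\infty)\mathbf{b}\|_{\bs}^2\le\mu^{2t}$. Next let $\bx$ be the $i$-th coordinate vector divided by $s_i$. Then $(\bT^t\bx)_j=(\bT^t)_{ij}/s_j$ and $(\bT^\infty\bx)_j=1$, so by the Cauchy--Schwarz inequality
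\[
\sum_j|(\bT^t)_{ij}-s_j|\le\|(\bT^t-\bT^\infty)\bx\|_{\bs}\le\mu^t\sqrt{2n}.
\]

For the lower bounds, take an eigenvector $\mathbf{v}$ for $\lambda_2(\bT)$, scaled so that $v_i=1=\max_j|v_j|$ for some $i$. It satisfies $\sum_js_jv_j=0$. With $b_j=(1+v_j)/2$, we get
\[
\|(\bT^t-\bT^\infty)\mathbf{b}\|_{\bs}^2=\tfrac14\mu^{2t}\|\mathbf{v}\|_{\bs}^2\ge\frac{\mu^{2t}}{8n},
\qquad
\sum_j|(\bT^t)_{ij}-s_j|\ge|(\bT^t\mathbf{v})_i|=\mu^t .
\]
Solving these four bounds for $t$ yields, for large $n$,
\begin{align*}
\frac{\log(n/(8\gamma))}{2L}&\le\CT(\gamma/n^2)\le1+\frac{\log(n^2/\gamma)}{2L},\\
\frac{\log(n/(2\gamma))}{L}&\le\MT(\gamma/n)\le1+\frac{\log(n^{3/2}/\gamma)}{L}.
\end{align*}
Since $(\log n)/L=(1+o(1))\tau$ and $\tau\to\infty$, the corollary follows.
\eproof

\end{document}
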